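# Exact Gaussian Surrogates for Sparsified Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Meng and Zhou (2025) reduce each of $n$ curves to $J$ values, rebuild surrogate curves, and use them for covariance estimation, principal components and Gaussian mixture clustering. We ask whether a surrogate can be the true curve plus independent Gaussian noise, and how small that noise can be. For Hölder smoothness $\alpha$, a finite expected number of values yields an exact sample of the whole curve in white noise if and only if $\alpha>1/2$. A multiscale choice of knots attains the optimal noise variance, of order $J^{-2\alpha-1}$. Even when a constant total variation error is allowed, fixed knots lose a factor $nJ$, and uniform random knots lose a factor $(nJ)^{1/(2\alpha+1)}$ up to logarithms. The covariance of our surrogates is uniformly equivalent to the full-data sample covariance when $J\gg n^{1/(4\alpha)}$, whereas fixed knots require $J\gg n^{1/(2\alpha)}$. No estimator that reconstructs the curves independently and takes their sample covariance has a lower threshold.

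## 1 Introduction

This paper asks when discarding most values of a curve can be made to act exactly like adding independent noise to all of them. In Zheng et al. (2025), who build on Jhunjhunwala et al. (2021), node $i$ holds a trajectory $x_i$ on $[0,1]$, recorded without error at $d$ points, and sends $J$ of its values. The positions, called knots, are drawn uniformly (Random-Sparsification) or fixed in advance (Fix-Sparsification). The server forms a surrogate $h_i$ by rescaling or interpolation and treats it as data. The error $h_i-x_i$ depends on $x_i$, so each later use of the surrogates needs its own analysis.

Suppose that the server could instead produce
$$
dY_i(t)=x_i(t)\,dt+\tau\,dW_i(t),\qquad 1\le i\le n, \tag{1}
$$
where the $W_i$ are Brownian motions independent of each other and of the curves. Every method for complete noisy curves would then apply with its risk unchanged, and the single number $\tau$ would measure the cost of sparsification. The difficulty is that the law of $Y_i$ changes whenever $x_i$ is altered on any interval, while a message contains only finitely many values.

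### 1.1 Main contribution

For bounded vectors without smoothness, we find the smallest error whose law does not depend on the input. Its mean square per coordinate is exactly $d^2/(3J^2)$ when $J\le d/2$.

For curves, we show that (1) can be produced exactly if and only if $\alpha>1/2$. A curve-independent error with finite mean squared $L^2$ norm is possible if and only if $\alpha>1$.

We then compare designs by the smallest $\tau$ for which they reproduce (1) within a fixed total variation distance. For $\alpha>1/2$ the result is as follows.

| Knots | Order of the smallest $\tau^2$ |
|---|---|
| Fixed | $J^{-2\alpha-1}\cdot nJ$ |
| Uniform random | $J^{-2\alpha-1}\cdot(nJ)^{1/(2\alpha+1)}$, up to logarithms |
| Multiscale, optimal even among adaptive designs | $J^{-2\alpha-1}$ |

Finally, we determine how many knots a two-step covariance estimator needs. At the default smoothness $\alpha=4$ of Zheng et al., the requirement falls from $n^{1/8}$ to $n^{1/16}$ in the uniform norm, $n^{1/17}$ in $L^2$ and $n^{1/18}$ in operator norm. All three exponents are sharp.

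Section 2 states the results. Sections 3 and 4 discuss implementation and clustering, and Section 5 records the limitations. Proofs are in the Appendix.

### 1.2 Related work

Minimax theory for discretely observed curves treats particular targets, usually under measurement error; see Hall et al. (2006), Cai and Yuan (2011) and Yan and Yao (2026). With common fixed knots, a discretization error of order $J^{-\alpha}$ is unavoidable for means, covariances and eigenfunctions (Cai and Yuan, 2011; Berger and Holzmann, 2024; Holzmann and Wilk, 2026).

The closest work in aim is compression with a prescribed error law (Hegazy et al., 2024). There the encoder processes the whole vector and the cost is measured in bits. Here almost all values are never read. Lou et al. (2024) give non-asymptotic reductions between scalar noise models.

The closest work in method is the asymptotic equivalence of regression and white noise (Brown and Low, 1996; Brown et al., 2002; Reiß, 2008). Those data already contain noise, which sets the level $\tau$, and the approximation error must be negligible beside it. Our data are noiseless, and the optimal $\tau$ is smaller than the approximation error by a factor $\sqrt J$.

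We use several existing ideas. The rule in Section 2.1 is Doeblin splitting (Nummelin, 1978), whose connection with erasure channels is known (Makur and Singh, 2024). Random evaluation of multilevel differences comes from Monte Carlo methods (Heinrich and Sindambiwe, 1999; Rhee and Glynn, 2015). Adding noise to complete a covariance to a multiple of the identity appears in Reiß (2008). Separating experiments by guessing the signs of many bumps goes back to Brown and Zhang (1998); see also Ray and Schmidt-Hieber (2018). To our knowledge, the exact simulation, the comparison of designs and the two-step thresholds are new.

## 2 Main results

Write $(f\otimes g)(t,t')=f(t)g(t')$. The full-data estimators are
$$
\bar m=\frac1n\sum_{i=1}^n x_i,\qquad \bar G=\frac1n\sum_{i=1}^n(x_i-\bar m)\otimes(x_i-\bar m).
$$
Let $\alpha=q+\mu$, with $q\ge0$ an integer and $\mu\in(0,1]$, and put
$$
\|x\|_{\mathcal H}=\max_{r\le q}\|x^{(r)}\|_\infty+\sup_{t\ne t'}\frac{|x^{(q)}(t)-x^{(q)}(t')|}{|t-t'|^\mu},\qquad \mathcal F=\{x:\|x\|_{\mathcal H}\le1\}.
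$$
Constants $c,C>0$ depend only on $\alpha$ and on the tolerance $\varepsilon$ of Section 2.3, unless stated otherwise.

**Assumption 1:** The curves are arbitrary elements of $\mathcal F$.

**Assumption 2:** The curves are i.i.d. with $\mathbb E\|x_i\|_{\mathcal H}^2<\infty$.

Assumption 1 is the default. Assumption 2 replaces it where indicated, and follows from Assumptions 1, 4 and 5 of Zheng et al., with $\alpha=p^*>1$.

A *scheme* reads values of its input one at a time. Each position, and the decision to stop, is a measurable function of the earlier values and of a random seed independent of the input. The *message* consists of the seed and the values read, and the output is a measurable function of the message. A scheme

- has *budget* $J$ if it reads at most $J$ values on average, for every input;
- is *oblivious* if the positions depend only on the seed;
- is *additive* if its output $h$ is such that $h-x$ has the same law for every input $x$.

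### 2.1 Random-Sparsification

**Splitting rule.** Let $\varphi_s$ be the $N(0,s^2)$ density and $\Phi$ the standard normal distribution function. Suppose that $z\in[-a,a]$ is read with probability $p\ge2\Phi(a/s)-1$. This holds in particular if $p\ge\min(1,a/s)$. Define
$$
f_*(y)=\frac{\varphi_s(|y|+a)}{2\Phi(-a/s)},\qquad f_z(y)=\frac{\varphi_s(y-z)-(1-p)f_*(y)}{p}.
$$
Both are densities, because $\varphi_s(y-z)\ge\varphi_s(|y|+a)\ge(1-p)f_*(y)$. Draw from $f_z$ if $z$ was read and from $f_*$ otherwise. The result has law $N(z,s^2)$.

**Theorem 1** (Bounded vectors). *Let the input range over $[-1,1]^d$.*

*(a) If $J\le d/2$, the minimum of $d^{-1}\mathbb E|h-x|^2$ over additive schemes with budget $J$ is $d^2/(3J^2)$.*

*(b) The error law $N(0,s^2I_d)$ is attainable with budget $J$ if and only if $J\ge d\{2\Phi(1/s)-1\}$.*

*Both optima are attained by reading the coordinates independently with equal probabilities.*

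Rescaled Random-knots surrogates have worst-case variance $d/J-1$. Without smoothness, independence from the input therefore roughly squares the variance. For smooth curves it will cost only a constant factor.

### 2.2 Multiscale-Sparsification

From now on a node may read any $t\in[0,1]$. Finite grids are discussed in Section 3.

Cut $[0,1]$ into $N$ equal *cells*, cut each cell into $2q+2$ equal parts, and call the odd-numbered parts *slots*. Let $\mathcal T$ contain one point from each slot. Write $Ix=\sum_{t\in\mathcal T}x(t)B_t$ for the cellwise Lagrange interpolant of degree $q$. Each $B_t$ is supported on one cell and bounded by $(2q+2)^q$. Taylor's theorem and the Cauchy–Schwarz inequality give, uniformly in $\mathcal T$,
$$
\|x-Ix\|_\infty\le C_0N^{-\alpha}\|x\|_{\mathcal H},\qquad \sum_t|B_t|\le C_0,\qquad \Big\|\sum_tB_t\otimes B_t\Big\|_{\rm op}\le \frac{C_0}N. \tag{2}
$$

**Multiscale-knots surrogate.** Let $M=\lfloor J/C\rfloor$ for a large $C$, and let $N_j=2^jM$. Let $\mathcal T_j$ consist of the left endpoints of the slots for $N_j$ cells, with interpolant $I_j$ and basis $B_{jt}$. For $j\ge1$ and $t\in\mathcal T_j$, the coefficient
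$$
z_{jt}=x(t)-I_{j-1}x(t)
$$
can be computed from $q+2$ values. It satisfies $|z_{jt}|\le a_j:=C_0N_{j-1}^{-\alpha}$.

The node reads all of $\mathcal T_0$. Independently for each $(j,t)$, it reads the values needed for $z_{jt}$ with probability $p_j=2^{-\gamma j}$, where $\gamma>1$. The server applies the splitting rule with $s_j=a_j/p_j$ to each coefficient, obtains independent $y_{jt}\sim N(z_{jt},s_j^2)$, and sets
$$
h=I_0x+\sum_{j\ge1}\sum_{t\in\mathcal T_j}y_{jt}B_{jt}. \tag{3}
$$

For kernels, let $\|\cdot\|_{(0)}$, $\|\cdot\|_{(1/2)}$ and $\|\cdot\|_{(1)}$ denote the uniform, $L^2$ and operator norms, respectively.

**Theorem 2** (Exact surrogates).

*(a) A scheme of finite budget whose output has the law of $dY=x\,dt+\tau\,dW$, for some $\tau$ and all $x\in\mathcal F$, exists if and only if $\alpha>1/2$. In that case, for every $J\ge C$, an oblivious scheme with budget $J$ attains $\tau=CJ^{-\alpha-1/2}$.*

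*(b) An additive scheme of finite budget with $\mathbb E\|h-x\|_2^2<\infty$ exists if and only if $\alpha>1$. In that case, for $J\ge C$ and $\gamma=(1+\alpha)/2$, (3) has budget $J$ and gives $h=x+\eta$. Here $\eta$ is a bounded centered Gaussian process whose covariance $\Lambda$ is known, does not depend on $x$, and satisfies*
$$
\|\Lambda\|_{(\rho)}\le CJ^{-2\alpha-\rho},\qquad \rho\in\{0,\tfrac12,1\}. \tag{4}
$$

Under Assumption 2, node $i$ also sends $L_i=\max(1,\|x_i\|_{\mathcal H})$. It uses the bound $L_ia_j$ and the probability $\min(1,L_ip_j)$, with $s_j$ unchanged. The splitting rule still applies, so the noise has the same law and is independent of the curve. The expected number of knots is at most $J\,\mathbb EL_i$.

### 2.3 Comparison with Fix-Sparsification and Random-Sparsification

Fix $\varepsilon\in(0,1)$. A *design* $\mathcal D$ specifies how the knots of all $n$ nodes are chosen. Let $\tau(\mathcal D)$ be the infimum of those $\tau$ for which some randomized function of the $n$ messages is within total variation $\varepsilon$ of (1), for all $x_1,\dots,x_n\in\mathcal F$.

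This is a one-sided deficiency in the sense of Le Cam (1964). When $\tau>\tau(\mathcal D)$, any procedure based on (1), with any loss in $[0,1]$, can be matched from the messages up to $\varepsilon$.

Write $\tau_{\rm fix}$ for the knots $k/(J+1)$, $1\le k\le J$, and $\tau_{\rm unif}$ for $J$ independent uniform knots at each node. Write $\tau_{\rm opt}$ for the infimum over all designs with at most $J$ knots per node, where a knot may depend on all values read so far at all nodes.

**Theorem 3** (Noise level of a design). *Let $\alpha>0$, $J\ge C\log(2n)$, $\ell=\log(nJ)$ and $\beta=4\alpha^2/(2\alpha+1)$. Then*
$$
\tau_{\rm fix}^2\asymp J^{-2\alpha-1}\,nJ, \tag{5}
$$
$$
c\,\ell^{-\beta}\le\frac{\tau_{\rm unif}^2}{J^{-2\alpha-1}(nJ)^{1/(2\alpha+1)}}\le C\ell^{\beta}, \tag{6}
$$
$$
\tau_{\rm opt}^2\asymp J^{-2\alpha-1}(nJ)^{(1-2\alpha)_+}\qquad(\alpha\ne1/2). \tag{7}
$$
*The lower bound in (5) holds for all deterministic knots. The lower bound in (7) holds whenever the expected total number of knots is at most $nJ$. The upper bound in (7) is attained by an oblivious design.*

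### 2.4 Convergence of Covariance and Principal Components

A *two-step estimator* runs one scheme independently at every node, obtains surrogates with $\mathbb E\|h_i\|_2^2<\infty$, and returns
$$
\hat G=\frac1n\sum_{i=1}^n(h_i-\bar h)\otimes(h_i-\bar h).
$$
It is positive semi-definite. The class contains rescaled random knots and spline interpolation from fixed knots, as well as all nonlinear and adaptive reconstructions.

**Theorem 4** (Two-step covariance estimation). *Let $\alpha>1$, $n\ge2$, $J\ge C$ and $\rho\in\{0,\frac12,1\}$.*

*(a) For the surrogates of Theorem 2(b),*
$$
\mathbb E\|\hat G-\bar G\|_{(\rho)}\le C\Big\{J^{-2\alpha-\rho}+J^{-\alpha}\sqrt{\frac{\log J}{n}}\Big\}.
$$
*The same holds under Assumption 2, with $C$ depending also on $\mathbb E\|x_1\|_{\mathcal H}^2$.*

*(b) Every two-step estimator with budget $J$ satisfies*
$$
\sup_{x_1,\dots,x_n\in\mathcal F}\mathbb E\|\hat G-\bar G\|_{(\rho)}\ge cJ^{-2\alpha-\rho}.
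$$

*Hence two-step estimators can have maximal risk $o(n^{-1/2})$ if and only if $J/n^{1/(4\alpha+2\rho)}\to\infty$.*

The proof of (b) bounds the bias, so no two-step estimator is unbiased for $\bar G$. In particular, Proposition 1 of Zheng et al. fails for Random-knots: identical nonzero inputs give $\bar G=0$ but $\mathbb E\hat G\ne0$. We use none of their results. For our surrogates the bias is the known kernel $(1-1/n)\Lambda$. Subtracting it removes the first term in (a), at the price of positive semi-definiteness.

**Corollary 1** (Principal components). *Let Assumption 2 hold with $\alpha>1$, and let the $k$th eigenvalue of the covariance of $x_1$ be positive and simple. Let $(\hat\lambda_k,\hat\psi_k)$ and $(\bar\lambda_k,\bar\psi_k)$ be the $k$th eigenpairs of the estimator in Theorem 4(a) and of $\bar G$, with matched signs. If $J/n^{1/(4\alpha+2)}\to\infty$, then*
$$
|\hat\lambda_k-\bar\lambda_k|+\|\hat\psi_k-\bar\psi_k\|_2=o_p(n^{-1/2}).
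$$

## 3 Implementation

### 3.1 Knots selection

Under Assumption 1 the knots are drawn before any value is seen, so they can also serve as a measurement design. They consist of a regular grid and, on average, $O(J)$ clusters of at most $q+2$ points, with narrower clusters being rarer. Both densities in the splitting rule have distribution functions expressible through $\Phi$, so they can be sampled by inversion.

### 3.2 Truncation

The set $\mathcal T_m$ is a regular grid of $d=(q+1)M2^m$ points containing all earlier $\mathcal T_j$, and $I_mx=x$ on it. For data on this grid, stopping (3) at level $m$ therefore gives an exactly Gaussian, curve-independent error at all $d$ coordinates. This takes $O(d)$ scalar draws.

## 4 Application

Zheng et al. fit Gaussian mixtures after sparsification. Suppose that the curves follow a mixture $\sum_k\pi_kN(m_k,G_k)$ of Gaussian processes and satisfy Assumption 2 with $\alpha>1$. By Theorem 2(b), the surrogates then follow exactly
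$$
\sum_k\pi_kN(m_k,G_k+\Lambda),
$$
with the same labels. The fitted model remains correctly specified, and its weights and centers are unchanged. With one component, $n\hat G$ has an exact Wishart law on every finite set of points.

## 5 Conclusions and limitation

Above smoothness $1/2$, sparsification can be converted exactly into Gaussian noise of the optimal order. Fixed knots and uniform knots both miss that order by a polynomial factor.

The bounds in (6) differ by logarithms. At $\alpha=1/2$ we prove that exact simulation is impossible, but we do not determine $\tau_{\rm opt}$. The level $\tau(\mathcal D)$ concerns all decision problems at once, so uniform knots may do better on a particular problem than (6) suggests. The constructions require a known $\alpha$. We report no numerical experiments.

## A Appendix

### A.1 Additional Notations

Let $Q_{x,\tau}$ be the law of $dY=x\,dt+\tau\,dW$, and write $Y(f)=\int f\,dY$. We identify $Y$ with its coefficients in a fixed orthonormal basis. Three elementary facts are used.

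**(F1)** With the seed fixed, the runs of a scheme on two inputs coincide until it reads a position at which they differ.

**(F2)** A Gaussian element with mean $f$ and known covariance $\Lambda$, where $\|\Lambda\|_{\rm op}\le\tau^2$, acquires the law $Q_{f,\tau}$ on adding independent Gaussian noise with covariance $\tau^2\mathrm{Id}-\Lambda$.

**(F3)** $\mathrm{TV}(\bigotimes_iQ_{f_i,\tau},\bigotimes_iQ_{x_i,\tau})\le\tau^{-1}(\sum_i\|f_i-x_i\|_2^2)^{1/2}$.

Fix a smooth $g$ with compact support in $(0,1)$ and $\|g\|_2=1$, orthogonal to all polynomials of degree at most $q$. For a given $N$, put
$$
e_k(t)=\sqrt N\,g(Nt-k+1)\quad(1\le k\le N),\qquad b=c_0N^{-\alpha-1/2}.
$$
The $e_k$ are orthonormal, and $P_N$ denotes the projection onto their span. Choose $c_0$ so that $\|b\sum_k\theta_ke_k\|_{\mathcal H}\le1/2$ for all $\theta\in[-1,1]^N$. Taylor's theorem gives $|\langle w,e_k\rangle|\le Cb$ for $w\in\mathcal F$.

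### A.2 Proof of Theorem 1

*Constructions.* The splitting rule proves sufficiency in (b). For (a), read each coordinate with probability $p=J/d$, and let $A=[1-1/p,\,1/p-1]$. If $x_j$ is unread, draw $h_j$ uniformly from $A$. Otherwise draw it uniformly from $[x_j-1/p,\,x_j+1/p]\setminus A$, a set of length 2. The resulting density is $p/2$ on both sets. Hence $h_j-x_j$ is uniform on $[-1/p,1/p]$, with variance $1/(3p^2)$.

*Lower bounds.* Run an additive scheme on $x=0$. Let $p_j$ be the probability that it reads coordinate $j$, so that $\sum_jp_j\le J$. Let $F$ be the law of the $j$th error. Let $\nu$, of mass $1-p_j$, be the law of $h_j$ restricted to the event that $j$ is unread. Changing only $x_j$ to $z$ and using (F1) gives
$$
F(A)\ge\nu(A+z)\qquad\text{for all Borel }A\text{ and }|z|\le1. \tag{8}
$$
Thus $F((a+1,\infty))\ge\nu((a,\infty))$ and $F((-\infty,a-1])\ge\nu((-\infty,a])$. It follows that $F((a-1,a+1])\le p_j$ for every $a$. Taking $a=0$ and summing over $j$ proves necessity in (b).

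The interval $(a-1,a+1]$ is tiled by $m$ translates of $(a,a+2/m]$, with shifts in $[-1,1]$. By (8), $\nu((a,a+2/m])\le p_j/m$ for all $a$ and $m$. So $\nu$ has a density bounded by $p_j/2$, and $p_j>0$. Applying (8) separately to the positive and negative parts of the error gives
$$
\int y^2\,dF\ge\int\{(1+y)_+^2+(1-y)_+^2\}\,d\nu(y).
$$
The integrand is even and increasing in $|y|$. The right side is therefore smallest when $\nu$ has density $p_j/2$ on $[1-1/p_j,\,1/p_j-1]$. It then equals $v(p_j)$, where
$$
v(p)=\frac{1-(2p-1)_+^3}{3p^2}.
$$
This function is $C^2$, with $v''=2p^{-4}$ on $(0,\frac12]$ and $v''=4(1-p)p^{-4}$ on $[\frac12,1]$. It is convex, and it is nonincreasing because $v\ge0=v(1)$. Jensen's inequality gives $d^{-1}\sum_jv(p_j)\ge v(J/d)=d^2/(3J^2)$. ∎

### A.3 Proof of Theorem 2

*Existence.* The expected number of values read is at most
$$
(q+1)M+(q+2)(q+1)M\sum_{j\ge1}2^{j(1-\gamma)}\le J.
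$$
The polynomial spaces are nested, so $\sum_tz_{jt}B_{jt}=I_jx-I_{j-1}x$. By (2), $I_jx\to x$ uniformly. Hence (3) equals $x+\eta$, where
$$
\eta=\sum_{j\ge1}s_j\sum_{t\in\mathcal T_j}\zeta_{jt}B_{jt},\qquad s_j\le CJ^{-\alpha}2^{-j(\alpha-\gamma)}, \tag{9}
$$
and the $\zeta_{jt}$ are independent standard normals for every $x$. By (2),
$$
\|\Lambda\|_{\rm op}\le C_0\sum_j\frac{s_j^2}{N_j}\le C\sum_jN_j^{-2\alpha-1}p_j^{-2}. \tag{10}
$$

If $\alpha>1/2$, choose $1<\gamma<\alpha+1/2$. Then (10) is at most $CJ^{-2\alpha-1}$, and the series for $\langle\eta,f\rangle$ converges almost surely for each $f\in L^2$. Fact (F2) gives the scheme in (a).

If $\alpha>1$ and $\gamma=(1+\alpha)/2$, then $\sum_js_j\mathbb E\max_t|\zeta_{jt}|<\infty$. So (9) converges uniformly almost surely, and $\|\Lambda\|_\infty\le C_0^2\sum_js_j^2\le CJ^{-2\alpha}$. The remaining case of (4) follows from $\|\Lambda\|_2^2\le\|\Lambda\|_{\rm op}\operatorname{tr}\Lambda$.

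*Necessity in (b).* Take $x=b\sum_k\theta_ke_k$ with $\theta\in[-1,1]^N$ and $N\ge2J$. Each value of $x$ involves one coordinate of $\theta$, so $(\langle h,e_k\rangle/b)_k$ is an additive scheme for $\theta$ with budget $J$. With $\eta=h-x$, Theorem 1(a) gives
$$
\mathbb E\|P_N\eta\|_2^2\ge\frac{b^2N^3}{3J^2}=\frac{c_0^2N^{2-2\alpha}}{3J^2}.
$$
Since $P_N$ annihilates functions that are constant on the cells, $P_Nf\to0$ for every $f\in L^2$. The law of $\eta$ does not depend on $N$, so the left side tends to zero by dominated convergence. This forces $\alpha>1$.

*Necessity in (a).* It suffices to treat $\alpha=1/2$, because $\mathcal F$ only grows as $\alpha$ decreases from this value. Suppose that a scheme with budget $J$ produces $Q_{x,\tau}$.

Let $H_l$ be the orthonormal Haar wavelets of levels $0\le j<m$, and put $T_l(t)=\int_0^tH_l$. With independent standard normals $\theta_l$, let
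$$
X=\sum_l\theta_lT_l,\qquad x=\delta X,\qquad\delta=c/\sqrt m.
$$
The event $E=\{\max_l|\theta_l|\le3\sqrt m\}$ has $\mathbb P(E^c)\le4^{-m}$. For small $c$ we have $x\in\mathcal F$ on $E$, because $\sum_j\min(2^{j/2}u,2^{-j/2})\le C\sqrt u$.

Let $\sigma_l=\operatorname{sign}Y(T_l)$ and $S=\sum_l\theta_l\sigma_l$. Off $\mathcal F$, extend the scheme arbitrarily and put $\sigma_l=0$ if it does not stop. At level $j$ we have $\|T_l\|_2=2^{-j}/\sqrt{12}$. If $Y$ had conditional law $Q_{x,\tau}$ for all $\theta$, joint normality would give
$$
\mathbb E\theta_l\sigma_l=\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(\theta_l,Y(T_l))}{\{\operatorname{Var}Y(T_l)\}^{1/2}}\ge\frac{c\,\delta\,2^{-j}}{\sqrt{1+\tau^2}}.
$$
The event $E^c$ changes $\mathbb ES$ by at most $2\cdot2^m\mathbb P(E^c)^{1/2}\le2$. Hence the scheme satisfies
$$
\mathbb ES\ge c\sqrt{m/(1+\tau^2)}-2. \tag{11}
$$

Each value of $X$ is determined by two values on the grid $2^{-m}\mathbb Z$, and we reveal both. The number $K$ of distinct interior grid values revealed satisfies $\mathbb EK\le2J+2^m\mathbb P(E^c)\le2J+1$.

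A new grid point splits an interval of the current partition into $A'$ and $A''$. It reveals $\zeta=\langle X',u\rangle$, where $u$ is a mean-zero unit vector in the span of $1_{A'}$ and $1_{A''}$. The successive vectors $u_k$ are orthonormal, and each is determined by the past. So $\zeta_k$ is standard normal given the past, and the conditional mean of $X'$ given everything revealed is $\sum_{k\le K}\zeta_ku_k$.

For any interval $A$,
$$
\sum_l|\langle1_A,H_l\rangle|\le2\sum_j2^{j/2}\min(|A|,2^{-j})\le C|A|^{1/2}.
$$
Thus $\sum_l|\langle u_k,H_l\rangle|\le C$. The $\sigma_l$ are functions of the seed and the revealed values, so
$$
\mathbb ES\le C\,\mathbb E\sum_{k\le K}|\zeta_k|\le C(2J+1).
$$
This contradicts (11) as $m\to\infty$. ∎

### A.4 Proof of Theorem 3: upper bounds

*Fixed knots.* With $N=\lfloor(J+1)/(4q+4)\rfloor$ cells, every slot contains a knot. Interpolate and add white noise of level $\tau$. By (2) and (F3), the total variation error is at most $C\sqrt nJ^{-\alpha}/\tau$.

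*Multiscale knots.* For $\alpha>1/2$, use Theorem 2(a). For $\alpha<1/2$, stop (3) at a level $m$ with $2^m\asymp nJ$, and take
$$
p_j=2^{-j-\kappa(m-j)},\qquad\kappa=(1-2\alpha)/4.
$$
Then $\sum_{j\le m}N_jp_j\le CM$. Both (10) and $\sum_i\|x_i-I_mx_i\|_2^2$ are at most $CJ^{-2\alpha-1}(nJ)^{1-2\alpha}$. By (F2) and (F3), taking $\tau^2$ to be a large multiple of this quantity gives error at most $\varepsilon/2$.

In both cases, the number of coefficients read at a node is a sum of independent Bernoulli variables with mean at most $CM$. When $M/J$ is a small enough constant, Chernoff's inequality shows that more than $J$ values are requested with probability at most $e^{-cJ}$. On that event the node reads nothing. This adds at most $ne^{-cJ}\le\varepsilon/2$ to the error.

*Uniform knots.* Put
$$
M=\lfloor J/(C_1\ell)\rfloor,\qquad N=\big\lceil(nJ^2M^{2\alpha})^{1/(2\alpha+1)}\big\rceil .
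$$
The condition on $J$ ensures $M\ge1$ and $N\ge J$. For large $C_1$, a union bound shows that the first $\lfloor J/2\rfloor$ knots meet every slot of the $M$-cell partition at every node, except with probability $\varepsilon/4$. The server then knows pilot interpolants $\tilde x_i$ with $\|x_i-\tilde x_i\|_\infty\le a:=C_0M^{-\alpha}$.

At each node, keep a Poisson$(J/8)$ number of the remaining knots. Enough are available at every node except with probability $ne^{-cJ}\le\varepsilon/4$. Up to this coupling error, the kept knots form a Poisson process. The slots of the $N$-cell partition are therefore occupied independently, each with probability
$$
p=1-\exp\Big\{-\frac{J}{16(q+1)N}\Big\}\ge \frac{cJ}N.
$$

In an occupied slot, choose one knot at random. In an empty slot, draw a fictitious uniform point. The chosen points form a set $\mathcal T$ that is independent of the occupancy indicators. Thus, given the pilot and $\mathcal T$, each residual $x_i(t)-\tilde x_i(t)$, $t\in\mathcal T$, is read independently with probability $p$.

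Apply the splitting rule with $s=a/p$, add back $\tilde x_i(t)$, and interpolate on $\mathcal T$. Given the pilot and $\mathcal T$, the result is Gaussian with mean $Ix_i$. Its covariance is known and has operator norm at most
$$
C_0s^2/N\le CM^{-2\alpha}N/J^2\le CnN^{-2\alpha}.
$$
By (F2), (F3) and convexity of total variation, taking $\tau^2=CnN^{-2\alpha}$ with $C$ large adds an error of at most $\varepsilon/2$. Finally, whenever $N^{2\alpha+1}\asymp nJ^2M^{2\alpha}$,
$$
nN^{-2\alpha}\asymp J^{-2\alpha-1}(nJ)^{1/(2\alpha+1)}(J/M)^\beta. \tag{12}
$$
This proves the upper bound in (6). ∎

### A.5 Proof of Theorem 3: lower bounds

Let $\mathcal I$ be a set of $D$ pairs $l=(i,k)$, with $i\le n$ and $k\le N$. Take independent uniform signs $\theta_l$, and random functions $w_i$ independent of them with $\|w_i\|_{\mathcal H}\le1/2$. Put
$$
x_i=w_i+b\sum_{k:(i,k)\in\mathcal I}\theta_{ik}e_k\in\mathcal F.
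$$
With the other signs fixed, consider the total variation distance between the laws of the messages under $\theta_l=1$ and $\theta_l=-1$. Let $\Gamma_l$ be its average over the other signs.

**Lemma 1.** *There is $c_1>0$ such that $\sum_l\Gamma_l+2\sqrt D\le R\le c_1D$ implies $\tau(\mathcal D)\ge c\,bD/R$.*

*Proof.* Choose $A$ with $25/A^2+5/A<1-\varepsilon$, and let $\tau=bD/(AR)$. Since $b/\tau\le Ac_1$, a small $c_1$ ensures $|\langle w_i,e_k\rangle|+b\le\tau$. For observations $Y_1,\dots,Y_n$, put
$$
\sigma_l=\operatorname{sign}Y_i(e_k),\qquad S=\sum_l\theta_l\sigma_l.
$$

Under (1), the summands are independent given the $w_i$. With $u=\langle w_i,e_k\rangle$, each has conditional mean
$$
\Phi\Big(\frac{u+b}\tau\Big)-\Phi\Big(\frac{u-b}\tau\Big)\ge\frac{2b}{5\tau}.
$$
So $S$ has conditional mean at least $2AR/5$ and conditional variance at most $D\le R^2$. Chebyshev's inequality gives $\mathbb P(S>AR/5)\ge1-25/A^2$.

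Now let $(Y_i)$ be any randomized function of the messages. Let $f(u)$ be $u/\sqrt D$ clipped to $[-1,1]$. Then $|u|\le uf(u)+\sqrt D$, and $f$ is $D^{-1/2}$-Lipschitz. Hence
$$
\mathbb E|S|\le\sqrt D+\sum_l\mathbb E[\theta_l\sigma_lf(S)]\le2\sqrt D+\sum_l\mathbb E[\theta_l\,\sigma_lf(S-\theta_l\sigma_l)].
$$
The factor $\sigma_lf(S-\theta_l\sigma_l)$ is bounded by one and depends only on $(Y_i)$ and the signs other than $\theta_l$. The $l$th expectation is therefore at most $\Gamma_l$. Thus $\mathbb E|S|\le R$ and $\mathbb P(S>AR/5)\le5/A$.

The two probabilities differ by more than $\varepsilon$, so level $\tau$ is not attainable. Smaller levels are not attainable either, since noise can be added. ∎

*Fixed knots.* Take $w_i=0$ and $N=2J$, and let $\mathcal I$ index the cells without an interior knot. Then $D\ge nJ$ and every $\Gamma_l$ is zero. Lemma 1 with $R=2\sqrt D$ gives $\tau(\mathcal D)\ge c\sqrt nJ^{-\alpha}$.

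*Arbitrary designs.* Take $w_i=0$ and all $D=nN$ pairs. By (F1), $\Gamma_l$ is at most the probability that cell $l$ is read, so $\sum_l\Gamma_l\le nJ$. For $3J/c_1\le N\le nJ^2$, Lemma 1 applies with $R=3nJ$ and gives
$$
\tau(\mathcal D)\ge cN^{1/2-\alpha}/J.
$$
Take the smallest such $N$ if $\alpha>1/2$ and the largest if $\alpha<1/2$. This proves the lower bound in (7).

*Uniform knots.* Here we choose the $w_i$ so that they hide most of a sign even when its cell is read. Let $M=\lceil J\ell\rceil$, and let $N$ be the least multiple of $4M$ with $N^{2\alpha+1}\ge nJ^2M^{2\alpha}$. Since $M\le nJ^2$, we have $N^{2\alpha+1}\asymp nJ^2M^{2\alpha}$. Call the $M$ cells coarse and the $N$ cells fine. Let $\mathcal I$ index the fine cells in the middle halves of the coarse cells, so that $D=nN/2$.

Fix a smooth $\chi$ with compact support in $(0,1)$ and equal to one on $[\frac14,\frac34]$. On each coarse cell, with local coordinate $u\in[0,1]$, set
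$$
w_i=c_2M^{-\alpha}\chi(u)\sum_{r\ge0}2^{-r}U_ru^r.
$$
The $U_r$ are uniform on $[-1,1]$ and independent over $r$, cells and nodes. The series and its first $q+1$ derivatives are uniformly bounded, so $\|w_i\|_{\mathcal H}\le1/2$ for small $c_2$.

Condition on the knots $t_1,\dots,t_J$ of node $i$. Flipping $\theta_{ik}$ changes the curve by $\Delta=\pm2be_k$, with $\|\Delta\|_\infty\le CN^{-\alpha}$. Let $\pi(u)=\sum_r\pi_ru^r$ be the Lagrange interpolant of $\Delta$ at all knots in the coarse cell containing fine cell $k$. Since $\chi=1$ on the support of $\Delta$, we have $\chi\pi=\Delta$ at these knots.

The flip therefore has the same effect on the message as shifting each $U_r$ by $2^r\pi_rM^\alpha/c_2$. The conditional total variation distance is at most $CM^\alpha\|\pi\|_*$, where $\|\pi\|_*=\sum_r2^r|\pi_r|$. This norm is submultiplicative, and $\|u-u_0\|_*\le3$ for $u_0\in[0,1]$. Lagrange's formula gives
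$$
\|\pi\|_*\le CN^{-\alpha}\sum_{v:\ t_v\in\text{fine cell }k}\Pi_v,\qquad \Pi_v=\prod_{v'\ne v}\Big(1+\frac3{M|t_v-t_{v'}|}\Big).
$$
A total variation distance is also at most one. Summing over cells and nodes, we obtain
$$
\sum_l\Gamma_l\le nJ\,\mathbb E\min\{1,\ C(M/N)^\alpha\Pi_1\}.
$$

Let $E$ be the event that no other knot lies within $(nJ)^{-2}$ of $t_1$. Then $\mathbb P(E^c)\le2J(nJ)^{-2}$. By independence given $t_1$,
$$
\mathbb E[\Pi_11_E]\le(1+12\ell/M)^{J-1}\le e^{12}.
$$
Consequently
$$
\sum_l\Gamma_l\le CnJ(M/N)^\alpha+2\le C\sqrt D.
$$
Lemma 1 with $R=(C+2)\sqrt D$ gives $\tau_{\rm unif}^2\ge cnN^{-2\alpha}$. Now (12) proves the lower bound in (6). ∎

### A.6 Proof of Theorem 4

*(a)* Put $u_i=x_i-\bar m$. Then
$$
\hat G-\bar G=\frac1n\sum_i(u_i\otimes\eta_i+\eta_i\otimes u_i)+\frac1n\sum_i(\eta_i-\bar\eta)\otimes(\eta_i-\bar\eta).
$$
The mean is $(1-1/n)\Lambda$, which is bounded by (4). The uniform norm dominates the other two norms, so it suffices to bound the centered part uniformly. We use the inequality $\mathbb E\max_{k\le K}|V_k|\le e\max_k\|V_k\|_{L^r}$, where $r=\max(2,\log K)$.

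By (2) and (9),
$$
\Big\|\frac1n\sum_iu_i\otimes\eta_i\Big\|_\infty\le C_0\sum_js_j\max_t\|V_{jt}\|_\infty,\qquad V_{jt}=\frac1n\sum_i\zeta_{ijt}u_i.
$$
Since $\|V\|_\infty\le|V(0)|+\int|V'|$, Minkowski's inequality bounds the $L^r$ norm of $\|V_{jt}\|_\infty$ by $C\sqrt{r/n}$. The expectation of the display is therefore at most
$$
C\sum_js_j\sqrt{\frac{j+\log J}n}\le CJ^{-\alpha}\sqrt{\frac{\log J}n}.
$$

The quadratic term has the law of $n^{-1}\sum_{i<n}\eta_i\otimes\eta_i$. Each centered sum $n^{-1}\sum_{i<n}(\zeta_{ijt}\zeta_{ij't'}-\mathbb E\zeta_{ijt}\zeta_{ij't'})$ has $L^r$ norm at most $Cr/\sqrt n$, by Bernstein's inequality. The centered quadratic term thus has expected uniform norm at most
$$
\frac C{\sqrt n}\sum_{j,j'}s_js_{j'}(j+j'+\log J)\le\frac{CJ^{-2\alpha}\log J}{\sqrt n},
$$
which is absorbed by the previous bound.

Under Assumption 2, condition on the curves. Only the bound for $V_{jt}$ changes, by a factor $C(n^{-1}\sum_i\|x_i\|_{\mathcal H}^2)^{1/2}$, and this has bounded expectation.

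*(b)* Let $m_x$ and $\Sigma_x$ be the mean and covariance of the surrogate of $x$. Let $\mathcal B$ be the supremum of $\|\mathbb E\hat G-\bar G\|_{(\rho)}$ over $\mathcal F^n$, which is at most the maximal risk. By independence,
$$
\mathbb E\hat G=\frac1{2n^2}\sum_{i,i'}(m_{x_i}-m_{x_{i'}})\otimes(m_{x_i}-m_{x_{i'}})+\frac{n-1}{n^2}\sum_i\Sigma_{x_i}.
$$
Taking all curves equal to $x$ gives $(1-1/n)\|\Sigma_x\|_{(\rho)}\le\mathcal B$. Hence, for each of the three norms,
$$
\operatorname{tr}(P_N\Sigma_xP_N)\le N^\rho\|\Sigma_x\|_{(\rho)}\le2N^\rho\mathcal B. \tag{13}
$$

Next take $\lfloor n/2\rfloor$ curves equal to $x$ and the others zero, and put $v=m_x-m_0$. Since $\lfloor n/2\rfloor\lceil n/2\rceil/n^2\ge2/9$, we get $\|v\otimes v-x\otimes x\|_{\rm op}\le9\mathcal B$. This operator is the symmetric part of $(v-x)\otimes(v+x)$, so its norm is at least $\frac12\|v-x\|_2\|v+x\|_2$. One of the two factors is at least $\|x\|_2$. Therefore
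$$
\min_\pm\|v\pm x\|_2\le18\mathcal B/\|x\|_2. \tag{14}
$$

Let $N=\lceil4J\rceil$ and $x=b\sum_k\theta_ke_k$ with independent uniform signs, so that $\|x\|_2^2=Nb^2$. Put $y=P_N(h-m_0)$. By (13) and (14),
$$
\mathbb E\min_\pm\|y\pm x\|_2^2\le\frac{324\mathcal B^2}{Nb^2}+2N^\rho\mathcal B. \tag{15}
$$

Given the message, the signs in the set $U$ of unread cells remain independent and uniform, by (F1). Let $y_U$ and $x_U$ be the projections onto the corresponding $e_k$. The conditional mean of $|\langle y_U,x_U\rangle|$ is at most $b\|y_U\|_2$. Hence
$$
\mathbb E\big[\min_\pm\|y\pm x\|_2^2\,\big|\,\text{message}\big]\ge\|y_U\|_2^2+b^2|U|-2b\|y_U\|_2\ge b^2(|U|-1).
$$
Since $\mathbb E|U|\ge N-J$, the left side of (15) is at least $Nb^2/2$. One of the terms on the right is then at least $Nb^2/4$. In either case
$$
\mathcal B\ge cN^{1-\rho}b^2\ge cJ^{-2\alpha-\rho}.\qquad∎
$$

### A.7 Proof of Corollary 1

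Theorem 4(a) with $\rho=1$ gives $\|\hat G-\bar G\|_{\rm op}=o_p(n^{-1/2})$. Let $\bar\delta_k$ be the distance from $\bar\lambda_k$ to the other eigenvalues of $\bar G$. By the law of large numbers, it converges almost surely to a positive limit. The claim follows from the perturbation inequalities (Bosq, 2000, Lemmas 4.2 and 4.3)
$$
|\hat\lambda_k-\bar\lambda_k|\le\|\hat G-\bar G\|_{\rm op},\qquad\|\hat\psi_k-\bar\psi_k\|_2\le\frac{2\sqrt2}{\bar\delta_k}\,\|\hat G-\bar G\|_{\rm op}.\qquad∎
$$
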